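# Portfolio Optimization with Weighted Quantiles: Nearly Tight Complexity Bounds for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical, kernel, and quadratic value at risk (VaR) are weighted sums of $N$ ordered scenario losses. In this paper, we study how the difficulty of minimizing such a sum exactly over a polytope depends on the weights. Let $\Gamma$ be the least number of cumulative weights that must be lowered to make their sequence concave. For every rational weight vector, the problem is solvable in time $N^{2\Gamma}$ times a polynomial, and it contains 0-1 linear feasibility with $\lceil\Gamma/6\rceil$ variables. For every real weight vector, a hook length formula gives the number of binary variables needed to model the objective, with no limit on the number of constraints. The formula is accurate within a factor $O(\log N)$ and is exact for unimodal weights. Some objectives turn out to be polynomially solvable although they need $\Omega(N)$ binary variables. For Gaussian kernel VaR at level $\alpha$, the minimum number is $(1-\alpha+o(1))N\log_2N$. With the weights rounded to rationals, the optimal running time is $N^{(1-\alpha+o(1))N}$ under the strong exponential time hypothesis.

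**Keywords:** portfolio selection • nonparametric VaR • ordered weighted average • computational complexity • mixed-integer formulation

## 1. Introduction

Many risk measures are estimated from data by sorting the scenario losses of a portfolio and taking a weighted sum. Historical VaR uses one order statistic, and conditional value at risk (CVaR) averages the largest ones. Kernel VaR (Parzen 1979) and quadratic VaR (Cheng and Peng 2002) spread the weight around a confidence level. The same functions are called ordered weighted averages in decision analysis (Yager 1988) and ordered median functions in location theory (Nickel and Puerto 2005).

Cui et al. (2018) formulated a portfolio selection model with general quantile weights. They gave a mixed-integer reformulation with $N^2$ binary variables for $N$ scenarios. Since the model is NP-hard in general and the reformulation is large, they developed a block coordinate descent method for finding local solutions. Their work raises two questions. For which weights is global optimization hard, and how hard is it? How many binary variables does a given weight vector require?

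Answers are known for particular weights. If larger losses never receive smaller weights, the model is a linear program (Ogryczak and Śliwiński 2003). Historical VaR is NP-hard (Benati and Rizzi 2007), although enumeration is effective when few scenarios are discarded (see Matoušek 1995). For general weights, Černý et al. (2022) enumerate the cells of a hyperplane arrangement, which takes polynomial time in fixed dimension. Lower bounds on the number of integer variables were developed for other sets by Cevallos et al. (2018) and Lubin et al. (2022). We know of no earlier upper and lower bounds that nearly match for every weight vector, for either question.

This paper makes three contributions. First, we show that the running time of exact optimization under general linear constraints is governed by the *concavity defect* $\Gamma$ of the weights. We give an algorithm with running time $N^{2\Gamma}$ times a polynomial. Conversely, every rational weight vector can encode arbitrary 0-1 linear systems with $\lceil\Gamma/6\rceil$ variables. The algorithm is polynomial for some nonconvex objectives whose nonconvexity lies in the middle of the ranking, where guessing the set of larger losses would take exponential time.

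Second, we determine the least number of binary variables in a formulation of the objective, when the number of constraints is unrestricted. The answer is a hook length formula that depends only on the order pattern of the weights. It is exact for unimodal weights, accurate within a constant factor in two broad regimes, and always accurate within a factor $O(\log N)$.

Third, we obtain sharp answers for kernel VaR. With a Gaussian kernel, $\alpha=0.95$, and $N=100$, the minimum number of binary variables is 27, compared with 10,000 in the reformulation above. A formulation of polynomial size uses 28. On the other hand, under the strong exponential time hypothesis, no exact algorithm improves the leading exponent of enumerating the orderings of the tail. Smoothing thus raises the worst-case complexity from $2^{O(N)}$ to $N^{\Theta(N)}$.

Several ideas have precedents. The analysis of our algorithm uses the variable splitting of Cui et al. (2018) as a proof device. Guessing a few elements is also used for submodular minimization under parity and congruency constraints (Goemans and Ramakrishnan 1995, Nägele et al. 2019). Our formulations extend the construction of matroids from constant weight codes (Knuth 1974; see also Graham and Sloane 1980). The lower bound on binary variables uses pairwise incompatible points, as in Lubin et al. (2022).

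Section 2 introduces the model and the concavity defect. Section 3 presents the algorithm and the hardness result. Section 4 treats mixed-integer formulations. Section 5 applies the results to VaR models, and Section 6 concludes.

## 2. Problem Formulation and Preliminary Properties

### 2.1. Weighted Quantile Models

Let $N\ge2$, and let $y_{(1)}\ge\cdots\ge y_{(N)}$ be the ordered entries of $y\in\mathbb R^N$. For weights $a\in\mathbb R^N$ of arbitrary signs, put
$$\phi(y)=\sum_{k=1}^N a_k\,y_{(k)}.$$
Given a matrix $R$ of scenario returns and a nonempty polytope $\Omega$ of feasible portfolios, we consider
$$(\mathrm P)\qquad \min\{\phi(-Rx)\mid x\in\Omega\}.$$
This is the model of Cui et al. (2018), whose weights are $c_i=a_{N+1-i}$. The polytope is given by linear inequalities, which include the budget, return, and side constraints. In statements about running time, all data are rational, $L$ is their encoding length, and the number of assets is part of the input.

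We write $(l,r]$ for the set of ranks $\{l+1,\dots,r\}$ and $y(A)$ for $\sum_{i\in A}y_i$. A permutation $\pi$ *sorts* $y$ if $y_{\pi(k)}=y_{(k)}$ for all $k$. Its *prefixes* are the sets $\pi[k]=\{\pi(1),\dots,\pi(k)\}$.

A pair of ranks $i<j$ is an *inversion* if $a_i<a_j$. A rank $k$ is an *ascent* if $a_k<a_{k+1}$. With $S_k(y)=\max_{|A|=k}y(A)$, we have
$$\phi(y)=a_N\sum_i y_i+\sum_{k=1}^{N-1}(a_k-a_{k+1})S_k(y).\tag{1}$$
If there is no ascent, $\phi$ is convex. In that case (P) is a linear program of polynomial size, because $S_k(y)=\min_t\{kt+\sum_i(y_i-t)^+\}$.

In general, the ascents cut the ranks into nonincreasing runs, of lengths $n_0,\dots,n_r$. Choose nested sets $A_k$ with $|A_k|=k$, one for each ascent, and replace $S_k(y)$ by $y(A_k)$ in the corresponding terms of (1). The result is a convex majorant of $\phi$, and it equals $\phi(y)$ when the sets are prefixes of a permutation that sorts $y$. Hence $\phi$ is the minimum of
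$$M(a)=\frac{N!}{n_0!\cdots n_r!}\tag{2}$$
convex piecewise linear functions, and (P) reduces to $M(a)$ linear programs.

### 2.2. The Concavity Defect

Let $w_0=0$ and $w_k=a_1+\cdots+a_k$. There is no ascent exactly when the sequence $w$ is concave. We define the *concavity defect* by
$$\Gamma(a)=\min\bigl\{\,|\{k: v_k<w_k\}|\ \bigm|\ v=(v_0,\dots,v_N)\text{ is concave and }v\le w\bigr\}.$$

The obstructions to a small defect are local. We say that $w$ has a *valley* with center $k$ and radius $j$, where $1\le j\le\min(k,N-k)$, if there is a slope $\theta$ such that
$$w_i>w_k+\theta(i-k)\qquad\text{for }0<|i-k|\le j.\tag{3}$$
Valleys are *disjoint* if their intervals $[k-j,k+j]$ are disjoint.

**Lemma 1.** *(i) Every valley has radius at most $\Gamma(a)$. (ii) There is a family of disjoint valleys with total radius at least $\Gamma(a)/6$. For rational weights, it can be found in polynomial time.*

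**Proof.** (i) Suppose that a concave $v\le w$ agrees with $w$ at a point on each side of the center $k$, within the valley. Then concavity and (3) give $v_k>w_k$, which is impossible. So $v<w$ at all $j$ points on one side.

(ii) Condition (3) holds for some $\theta$ if and only if
$$\max_{1\le s\le j}\frac{w_k-w_{k-s}}s<\min_{1\le s\le j}\frac{w_{k+s}-w_k}s.\tag{4}$$
Thus the largest radius $J(k)$ of a valley at $k$ is computable in polynomial time. Let $U$ be the union of the real intervals $[k-J(k),k+J(k)]$ over all valley centers. We construct a concave minorant that agrees with $w$ outside $U$.

Call $k\in\{1,\dots,N-1\}$ a *kink* of $v$ if $v_{k-1}+v_{k+1}>2v_k$. Start with $v=w$, and set $v_{-1}=v_{N+1}=-\infty$. We maintain the property that $v\le w$, with equality at every kink of $v$.

Let $k$ be a kink, and let $j\ge1$ be the largest radius of a valley of $v$ at $k$. This is also a valley of $w$, so $j\le J(k)$. Inequality (4) fails for $v$ at radius $j+1$. Choose a real number $\theta$ between its two sides, and put $\lambda_i=v_k+\theta(i-k)$. Then there are indices
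$$k-j-1\le l<k<r\le k+j+1$$
with $v_l\le\lambda_l$ and $v_r\le\lambda_r$. Replace $v_i$ by $\min(v_i,\lambda_i)$ for $l<i<r$. Only indices in $U$ are changed.

The new sequence is at most $\lambda$ on $[l,r]$. Hence an index strictly between $l$ and $r$ at which it equals $\lambda$ is not a kink. This applies to $k$ and to every changed index. An unchanged index cannot become a kink, because its neighbors have not increased. The property is therefore maintained, and the number of kinks decreases. The process ends with a concave sequence, so $U$ contains at least $\Gamma(a)$ integers.

Take a minimal subfamily of the intervals that still covers $U$. An interval of radius $j$ contains $2j+1\le3j$ integers, so the radii sum to at least $\Gamma(a)/3$. Order the intervals from left to right. By minimality, those in odd positions are disjoint, and so are those in even positions. One of these two families has total radius at least $\Gamma(a)/6$. □

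## 3. An Exact Enumeration Method

Let $v\le w$ be concave, and put $b=w-v\ge0$. Then $\phi=\psi+\beta$, where
$$\psi(y)=\sum_{k=1}^N(v_k-v_{k-1})y_{(k)},\qquad \beta(y)=\sum_{k=1}^N(b_k-b_{k-1})y_{(k)},$$
and $\psi$ is convex. Define
$$E=\{k: b_k>0\},\qquad D=\{k\in(0,N]: k\in E\text{ or }k-1\in E\}.$$
Only the ranks in $D$ contribute to $\beta$, and $|D|\le2|E|$. The method guesses which scenarios occupy these ranks. For an injection $\sigma:D\to\{1,\dots,N\}$, let
$$\ell_\sigma(y)=\sum_{k\in D}(b_k-b_{k-1})y_{\sigma(k)},\qquad C_\sigma=\{y\mid y_{\sigma(k)}\ge y_{\sigma(k+1)}\text{ for }k\in E,\ 0<k<N\}.$$
Let $Y=\{-Rx\mid x\in\Omega\}$.

**Algorithm 1** (Rank enumeration for (P))

*Step 0.* Find a concave $v\le w$ with $|E|=\Gamma(a)$.

*Step 1.* For each injection $\sigma$ with $Y\cap C_\sigma\ne\emptyset$, compute the optimal solution $y^\sigma$ of least Euclidean norm of the convex program
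$$\min\{\psi(y)+\ell_\sigma(y)\mid y\in Y\cap C_\sigma\}.\tag{5}$$

*Step 2.* Return a point $y^\sigma$ with the smallest value of $\phi$, together with a corresponding portfolio.

Program (5) does not require the guessed scenarios to have the guessed ranks, since that constraint would be nonconvex. Its objective is therefore neither an upper nor a lower bound on $\phi$ in general. The next lemma explains why the omission does no harm.

**Lemma 2.** *Let $u\in\mathbb R^N$ and $\eta>0$. Let $y$ minimize $\beta(y)+\|y-u\|^2/(2\eta)$ over $\mathbb R^N$, and put $z=(u-y)/\eta$. Let $\pi$ sort $y$, and let $\sigma$ be its restriction to $D$. Then $y\in C_\sigma$, $\ell_\sigma(y)=z^Ty$, and $\ell_\sigma(y')\ge z^Ty'$ for all $y'\in C_\sigma$.*

**Proof.** Clearly $y\in C_\sigma$. Call $A$ a *top set* if no entry of $y$ outside $A$ exceeds an entry in $A$. Adding $s\ge0$ to the entries of a top set increases $\beta$ by $s(b_{|A|}-b_0)$. Optimality of $y$ gives
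$$z(A)\le b_{|A|}-b_0\qquad\text{for every top set }A.\tag{6}$$
Call $k$ a *break* if $k\in\{0,N\}$ or $y_{(k)}>y_{(k+1)}$. If $|A|$ is a break, small negative $s$ are also allowed, and equality holds in (6).

We claim that equality also holds when $k=|A|\notin E$. Suppose that $k$ lies strictly between consecutive breaks $l$ and $r$. The top sets of size $k$ are obtained by adding any $k-l$ elements of $\pi[r]\setminus\pi[l]$ to $\pi[l]$. The average of $z(A)$ over these sets is
$$\frac{r-k}{r-l}\,b_l+\frac{k-l}{r-l}\,b_r-b_0\ \ge\ -b_0=b_k-b_0.$$
Each of them satisfies (6), so each satisfies it with equality.

Put $e_k=b_k-b_0-z(\pi[k])$. We have shown that $e_k\ge0$, and that $e_k=0$ if $k$ is a break or $k\notin E$. Summation by parts yields
$$\ell_\sigma(y')-z^Ty'=\sum_{k=1}^{N-1}e_k\bigl(y'_{\pi(k)}-y'_{\pi(k+1)}\bigr).$$
The right side is nonnegative on $C_\sigma$ and vanishes at $y'=y$. □

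**Proposition 1.** *For every nonempty compact convex set $Y$, one of the points $y^\sigma$ is a global minimizer of $\phi$ on $Y$.*

**Proof.** Fix $\epsilon>0$ and put $h=\psi+\epsilon\|\cdot\|^2$. For $\eta>0$, let $(u,y)$ minimize
$$h(u)+\beta(y)+\frac1{2\eta}\|y-u\|^2\qquad\text{over }Y\times\mathbb R^N.$$
Because $\beta$ is Lipschitz, a minimizer exists and satisfies $\|y-u\|=O(\eta)$. Comparison with the pair $(u',u')$ gives
$$h(u)+\beta(y)\le h(u')+\beta(u')\qquad\text{for }u'\in Y.\tag{7}$$

Take $z$ and $\sigma$ from Lemma 2. The optimality condition in $u$ says that $u$ minimizes the convex function $h(u')+z^Tu'$ on $Y$. Moreover, $z^Tu=z^Ty+\eta\|z\|^2\ge\ell_\sigma(y)$. Hence
$$h(u')+\ell_\sigma(u')\ge h(u')+z^Tu'\ge h(u)+\ell_\sigma(y)\qquad\text{for }u'\in Y\cap C_\sigma.\tag{8}$$

Let $\eta\to0$ along a sequence on which $\sigma$ is constant and $u$ converges. The common limit $u_\epsilon$ of $u$ and $y$ lies in $Y\cap C_\sigma$. By (7), it minimizes $\phi+\epsilon\|\cdot\|^2$ on $Y$. By (8), it minimizes $\psi+\ell_\sigma+\epsilon\|\cdot\|^2$ on $Y\cap C_\sigma$. In particular, $\|u_\epsilon\|\le\|y^\sigma\|$.

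Now let $\epsilon\to0$ along a sequence on which $\sigma$ is constant and $u_\epsilon$ converges. The limit minimizes $\phi$ on $Y$. It also solves (5) and has norm at most $\|y^\sigma\|$, so it equals $y^\sigma$. □

We next show that valleys make the problem hard. The reduction adapts the classical way of enforcing integrality through a nonconvex objective (Raghavachari 1969).

**Proposition 2.** *Given rational weights with disjoint valleys of total radius $s$, deciding whether a rational linear system has a solution in $\{0,1\}^s$ reduces in polynomial time to (P) with these weights. The portfolios in the reduction are long-only and fully invested.*

**Proof.** Partition the ranks into the valley intervals $(k-j,k+j]$ and singletons. Number these groups $g=1,\dots,G$ from left to right. Distribute $s$ variables $u_i\in[0,1]$ among the valleys, giving $j$ of them to a valley of radius $j$.

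For a singleton group $g$, create one scenario with loss $G-g$. For a valley group $g$, create two scenarios for each of its variables, with losses $G-g+u_i$ and $G-g+1-u_i$. The scenarios of each group then occupy the ranks of that group.

Consider a valley $(k,j)$. Let $n(t)$ count how many of its $2j$ numbers $u_i,1-u_i$ exceed $t$. Its contribution to $\phi$ is an explicit constant plus
$$\int_0^1 w_{k-j+n(t)}\,dt.$$
Since $\int_0^1n(t)\,dt=j$, condition (3) shows that this integral is at least $w_k$. Equality holds exactly when $n(t)=j$ for almost every $t\in(0,1)$, that is, when all variables of the valley are binary. Thus $\phi$ has an explicit lower bound that is attained exactly on $\{0,1\}^s$.

Use $2s$ assets, with portfolio weights $u_i/s$ and $(1-u_i)/s$. These weights sum to one, so all the losses are linear in the portfolio. Impose the given system as side constraints, and choose a redundant return level. If the resulting polytope is empty, the answer is negative. Otherwise, the lower bound is attained if and only if the system has a binary solution. □

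The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{cs})$. Its strong form (SETH) asserts that, for every $\epsilon>0$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\epsilon)s})$ (Impagliazzo and Paturi 2001). By a *weight sequence* we mean a sequence of vectors $a^N\in\mathbb Q^N$ computable in time polynomial in $N$.

**Theorem 1.** *For every rational weight vector $a$, problem (P) can be solved exactly in time $N^{2\Gamma(a)}\operatorname{poly}(L)$. Conversely, 0-1 linear feasibility with $\lceil\Gamma(a)/6\rceil$ variables reduces in polynomial time to (P) with weights $a$. For a weight sequence with defects $\Gamma_N$, the following statements hold.*

*(i) If $\Gamma_N$ is bounded, then (P) is polynomially solvable.*

*(ii) If $\Gamma_N\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$, then (P) is NP-hard.*

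*(iii) If $\Gamma_N/\log N\to\infty$ and $\Gamma_{N+1}=O(\Gamma_N)$, then under ETH no algorithm solves (P) in time $2^{o(\Gamma_N)}\operatorname{poly}(L)$.*

**Proof.** For Step 0, enumerate candidate sets $E$ by increasing size. The existence of a concave $v\le w$ that equals $w$ outside $E$ is a linear feasibility problem. At most $(N+2)^\Gamma\le N^{2\Gamma}$ sets are tried, and the resulting $v$ has polynomial encoding length.

Step 1 considers at most $N^{2\Gamma}$ injections. Each requires a linear program followed by a convex quadratic program, and both can be solved exactly in polynomial time (Kozlov et al. 1980). Proposition 1 proves correctness. The converse follows from Lemma 1 and Proposition 2, and (i) and (ii) follow at once.

For (iii), let $s_N\ge\Gamma_N/6$ be the total radius found in Lemma 1. Given a 3-SAT formula with $s$ variables, find the least $N$ with $s_N\ge s$. Then $\Gamma_{N-1}<6s$, so $\Gamma_N=O(s)$ and $N=2^{o(s)}$. By Proposition 2, an algorithm of the stated kind would decide the formula in time $2^{o(s)}$. □

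For a distortion function that does not change with $N$, Theorem 1 gives a dichotomy.

**Corollary 1.** *Let a weight sequence satisfy $w_k=g(k/N)$ for a fixed continuous function $g$ on $[0,1]$. If $g$ is concave, (P) is polynomially solvable. Otherwise $\Gamma_N=\Theta(N)$, and (P) is NP-hard.*

**Proof.** The concave case is clear. Otherwise, $g$ falls below one of its chords. Approximate the ends of this chord by grid points $l/N$ and $r/N$, and subtract from $w$ its chord between $l$ and $r$. For large $N$, the minimum of the difference on $[l,r]$ is at most a fixed negative number. By uniform continuity, every minimizer is at distance at least $cN$ from both ends, for some $c>0$. A small change of slope makes the leftmost minimizer unique. This gives a valley of radius $\lfloor cN\rfloor$, and Lemma 1(i) applies. □

## 4. Mixed-Integer Formulations

A *formulation* of $\phi$ with $q$ binary variables is a convex set $Q$ such that
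$$\{(y,t)\mid y\in[0,1]^N,\ t\ge\phi(y)\}=\{(y,t)\mid (y,t,u,z)\in Q\text{ for some }u\text{ and some }z\in\{0,1\}^q\}.$$
Here $u$ is a vector of continuous variables of any length. Bounded losses can always be shifted and scaled into the unit cube. A formulation must be valid for all loss vectors, as big-M reformulations are, so preprocessing based on a particular $R$ or $\Omega$ is outside this definition.

Let $\nu(a)$ be the least possible $q$. If $\phi$ is the minimum of $M$ convex piecewise linear functions on the cube, then
$$\nu(a)\le\lceil\log_2M\rceil,\tag{9}$$
and the formulation can be taken to be linear. Indeed, index the functions $g_s$ by binary vectors $s$, with repetitions if needed. Then impose $t\ge g_s(y)-B\sum_i\bigl(s_i(1-z_i)+(1-s_i)z_i\bigr)$ for every $s$, with $B$ large.

For a rank $m$, let $i(m)$ be the last rank before $m$ with a smaller weight, or $0$ if there is none. Let $j(m)$ be the first rank after $m$ with a larger weight, or $N+1$ if there is none. Define
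$$H^-=\sum_{m=1}^N\log_2\frac m{m-i(m)},\qquad H^+=\sum_{m=1}^N\log_2\frac{N+1-m}{j(m)-m},\qquad H=\max(H^-,H^+).$$
All terms are nonnegative. If there is no ascent, then $H=\nu(a)=0$. Otherwise $H\ge1$.

### 4.1. A Hook Length Lower Bound

**Proposition 3.** *For every $a\in\mathbb R^N$, we have $\nu(a)\ge H$.*

**Proof.** The substitution $y\mapsto\mathbf 1-y$ replaces $a_k$ by $-a_{N+1-k}$ and exchanges $H^-$ and $H^+$. It therefore suffices to treat $H^-$.

If $i(m)<m'<m$, then $a_{m'}\ge a_m$, and hence $i(m')\ge i(m)$. Thus the intervals $(i(m),m]$ are the subtrees of a forest, with $m$ the root of $(i(m),m]$. Let $\Pi$ be the set of permutations $\pi$ such that, for every $m$, $\pi(m)$ is the largest value of $\pi$ on $(i(m),m]$. The hook length formula for forests (Knuth 1973, Section 5.1.4) states that the number of such labelings is $N!$ divided by the product of the subtree sizes. So $|\Pi|=2^{H^-}$.

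For a large number $B$, define $y^\pi$ by $y^\pi_{\pi(k)}=-B^k$. All these points have the same value $\phi_0$ of $\phi$. We show that $\phi$ exceeds $\phi_0$ somewhere on the segment between $y^\pi$ and $y^{\pi'}$, for any distinct $\pi,\pi'\in\Pi$.

Let $m$ be the last rank at which they differ, and assume $\pi'(m)>\pi(m)$. Put $i=i(m)$. The scenario $\pi'(m)$ belongs to $\pi[m]$. By the definition of $\Pi$, it belongs to $\pi[i]$. In particular, $i\ge1$ and $a_i<a_m$.

Set $s=B^{i+1/2}$, $\theta=s/B^m<1$, and $y=(1-\theta)y^\pi+\theta y^{\pi'}$. As $B\to\infty$, the entries of $y$ are as follows.

- The entry of scenario $\pi'(m)$ is $-s+O(B^i)$.
- The other entries in $\pi[i]$ are $O(B^i)$.
- The entry of scenario $\pi(m)$ is $-B^m+s+O(B^i)$.
- For every other $k>i$, the entry of scenario $\pi(k)$ is $-B^k+O(B^i)$.

Scenario $\pi'(m)$ therefore has rank $i$ in $y$, and $\pi(k)$ has rank $k$ for all $k>i$. It follows that
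$$\phi(y)-\phi_0=(a_m-a_i)B^{i+1/2}+O(B^i)>0$$
for large $B$.

Shift and scale all the points into the unit cube. Fixing the binary variables of a formulation gives a convex subset of the epigraph. Such a subset contains at most one of the points $(y^\pi,\phi_0)$ with $\pi\in\Pi$. Hence $2^{\nu(a)}\ge|\Pi|$. □

### 4.2. Convex Pieces from Codes

The bound given by (2) can be far too large. The reason is that orderings which differ greatly can share one convex piece. We now make this precise.

For an interval $I$ of ranks, consider the graph whose edges are the inversions contained in $I$. Its components with at least two vertices are the *blocks* of $I$. A rank between the two ends of an inversion forms an inversion with one of those ends, so every block is an interval.

Call a nonempty set $\mathcal C$ of permutations *separated* if it has the following property. Suppose that $\pi,\pi'\in\mathcal C$, that neither of $\pi[k]$ and $\pi'[k']$ contains the other, and that $(\min(k,k'),\max(k,k')+1)$ is an inversion. Then there are an interval $(l,r]$ and a block $G$ of that interval such that
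$$\pi[l]=\pi'[l],\quad \pi[r]=\pi'[r],\quad \{k,k+1,k',k'+1\}\subseteq G,\quad |\pi[k]\setminus\pi'[k']|\ge|G|.\tag{10}$$

**Lemma 3.** *If $\mathcal C$ is separated, there is a convex piecewise linear function $g\ge\phi$ on $[0,1]^N$ that equals $\phi$ at every point sorted by a member of $\mathcal C$.*

**Proof.** The vector $a$ is a constant vector plus a nonnegative combination of threshold vectors $\bar a_k=\mathbf 1\{a_k\ge\theta\}$. The constant vector contributes a linear function. It suffices to construct $g$ for each threshold vector. Let $\bar w$ be its cumulative sequence. Every inversion of $\bar a$ is an inversion of $a$.

Let $\mathcal F$ consist of the sets $\pi[k]$ for which $\pi\in\mathcal C$ and $k$ is $0$, $N$, or an ascent of $\bar a$. Define
$$f(A)=\min_{X\in\mathcal F}\bigl\{\bar w_{|X|}+|A\setminus X|\bigr\}.$$
Since $\bar w$ has increments in $\{0,1\}$, we have $f(A)\ge\bar w_{|A|}$. The definition also gives
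$$f(A)\le f(A')+|A\setminus A'|\qquad\text{for all }A,A'.\tag{11}$$

Moreover, $f(\pi[k])=\bar w_k$ for every $\pi\in\mathcal C$ and every $k$. This is clear for $k=0$. If $\bar a_k=1$, take $X$ to be the prefix that ends just before the run of ones containing $k$. If $\bar a_k=0$, take the prefix that ends with the run of zeros containing $k$.

We claim that, for $X=\pi[k]$ and $X'=\pi'[k']$ in $\mathcal F$,
$$f(X\cap X')+f(X\cup X')\le\bar w_k+\bar w_{k'}.\tag{12}$$
For nested sets, equality holds. Otherwise, $k$ and $k'$ are ascents of $\bar a$, so (10) applies. Using (11) with the common prefixes of sizes $l$ and $r$, we obtain
$$f(X\cap X')\le\bar w_l+k-l-|X\setminus X'|,\qquad f(X\cup X')\le\bar w_r.$$
Let $n_0$ be the number of zeros of $\bar a$ in $(l,k]$, and let $n_1$ be the number of ones in $(k',r]$. The two bounds sum to
$$\bar w_k+\bar w_{k'}+n_0+n_1-|X\setminus X'|.$$
Each of these zeros forms an inversion with $k+1$, and each of these ones forms an inversion with $k'$. All of them therefore lie in $G$. Thus $n_0+n_1\le|G|\le|X\setminus X'|$, which proves (12).

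Now let $X$ and $X'$ attain $f(A)$ and $f(A')$. Checking one element at a time gives
$$|(A\cap A')\setminus(X\cap X')|+|(A\cup A')\setminus(X\cup X')|\le|A\setminus X|+|A'\setminus X'|.$$
Together with (11) and (12), this shows that $f$ is submodular. Its Lovász extension
$$g(y)=\int_0^1f(\{i:y_i>t\})\,dt$$
is therefore convex and piecewise linear (Lovász 1983). Replacing $f(A)$ by $\bar w_{|A|}$ in this integral gives $\sum_k\bar a_ky_{(k)}$. The required inequality and equalities follow. □

For a rank $m$ that belongs to an inversion, let $\delta_m$ be the distance to the nearest rank with which it forms one. Below, $C$ denotes an absolute constant whose value may change.

**Lemma 4.** *Partition the ranks into intervals of lengths $p_1,\dots,p_q$, called roots. Call a rank active if it belongs to an inversion contained in its root. The permutations can be partitioned into $M$ separated sets, where*
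$$\log_2M\le\log_2\frac{N!}{p_1!\cdots p_q!}+C\sum_{m\text{ active}}\log_2\frac{2N}{\delta_m}.$$

**Proof.** Define *nodes* recursively. Every root is a node. Every block of a node is cut into two intervals whose lengths differ by at most one, and both become nodes.

We color the permutations. The first part of the color of $\pi$ records its prefixes at the ends of the roots.

Next, consider a node $I=(l,r]$ and one of its blocks $G=(l',r']$, cut at $c$. Write $n=|I|$ and $d=|G|$. Relabel the set $\pi(I)$ by $1,\dots,n$ in increasing order. The images under $\pi$ of $(l,l']$, $(l',c]$, and $(c,r']$ then form a triple $(P_1,P_2,P_3)$ of subsets of $\{1,\dots,n\}$.

Join two distinct triples by an edge if $|P_1\setminus P_1'|<2d$. Every vertex of this graph has degree less than
$$\Bigl(\sum_{s\le2d}\binom ns\Bigr)^2\binom nd2^d\le\Bigl(\frac{2n}d\Bigr)^{Cd}.$$
Fix a proper coloring with at most this many colors. Append the color of the triple to the color of $\pi$. Do this for every node and every block.

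We check that each color class is separated. Let $\pi,\pi',k,k'$ satisfy the hypotheses in the definition. Since the two prefixes are not nested, no common prefix has a size weakly between $k$ and $k'$. Hence there is a root $(l,r]$ with $l<k,k'<r$, and the prefixes agree at both of its ends. By the inversion hypothesis, one of its blocks $G$ contains $k,k+1,k',k'+1$.

If the two triples for $G$ differ, they are not adjacent. Then
$$|\pi[k]\setminus\pi'[k']|\ge|P_1\setminus P_1'|-|G|\ge|G|,$$
and (10) holds. If the triples agree, the prefixes agree at $l'$, $c$, and $r'$. Then $k$ and $k'$ lie strictly inside one half of $G$, and we repeat the argument in that node. The nodes shrink, so (10) eventually holds.

It remains to count the colors. Charge $C\log_2(2|I|/|G|)$ to each rank of each block $G$. Only active ranks are charged. Suppose that $m$ lies in the successive blocks $G_1\supset\cdots\supset G_t$ of nodes $I_1,\dots,I_t$. Since $|I_{s+1}|\le\frac23|G_s|$, we have
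$$\sum_{s=1}^t\log_2\frac{2|I_s|}{|G_s|}\le t+\log_2\frac N{|G_t|},\qquad t\le1+\log_{3/2}\frac N{|G_t|}.$$
Finally, $|G_t|>\delta_m$, which gives the stated bound. □

We call $a$ *unimodal* if it is nondecreasing up to some rank and nonincreasing afterward.

**Theorem 2.** *There is an absolute constant $C$ such that every $a\in\mathbb R^N$ with an ascent satisfies*
$$H\le\nu(a)\le CH\log_2\Bigl(2+\frac NH\Bigr).\tag{13}$$
*In particular, $\nu(a)=\Theta(H)$ whenever $H=\Omega(N)$. Moreover:*

*(i) If $\eta\in(0,1/2)$ and every inversion is contained in $[\eta N,(1-\eta)N]$, then $\nu(a)\le CH/\eta$.*

*(ii) If $a$ is unimodal, then $\nu(a)=\lceil H\rceil=\lceil\log_2M(a)\rceil$.*

*The upper bounds are attained by linear formulations, which may have exponentially many constraints.*

**Proof.** The lower bound is Proposition 3. Lemmas 3 and 4, together with (9), give an upper bound for every choice of roots.

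Put $p=\lfloor H\rfloor+1\le2H$. We first show that at most $H$ ranks satisfy $i(m)>p$. Take such a rank and write $i=i(m)$. Every $m'\in(i,m]$ has $i(m')\ge i$, so
$$2^H\ge\prod_{m'=i+1}^m\frac{m'}{m'-i}=\binom mi.$$
If $m\ge2i$, the right side would be at least $2^i>2^H$. Hence $m<2i$, and $m$ contributes at least one to $H^-$. This proves the assertion. By symmetry, at most $H$ ranks satisfy $j(m)\le N-p$.

If $2p<N$, use the roots $(0,p]$, $(p,N-p]$, and $(N-p,N]$. The first term in Lemma 4 is then at most $2p\log_2(eN/p)$. If $2p\ge N$, use a single root. In both cases, the number $n$ of active ranks is at most $\min(N,6H)$.

For each active rank, $\delta_m$ equals $m-i(m)$ or $j(m)-m$. Accordingly, $\log_2(2N/\delta_m)$ is the $m$th term of $H^-$ plus $\log_2(2N/m)$, or the $m$th term of $H^+$ plus $\log_2(2N/(N+1-m))$. Therefore
$$\sum_{m\text{ active}}\log_2\frac{2N}{\delta_m}\le2H+2\sum_{k=1}^n\log_2\frac{2N}k\le CH\log_2\Bigl(2+\frac NH\Bigr),$$
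where we used $n!\ge(n/e)^n$. This proves (13).

For (i), use a single root. By concavity of the logarithm,
$$\log_2\frac{2N}{\delta_m}\le2\log_2\Bigl(1+\frac N{\delta_m}\Bigr)\le\frac2\eta\log_2\Bigl(1+\frac{\eta N}{\delta_m}\Bigr).$$
If the nearest inversion partner of $m$ is $i(m)$, then $i(m)\ge\eta N$, and the last logarithm is at most the $m$th term of $H^-$. Otherwise, it is at most the $m$th term of $H^+$. Summing over $m$ proves (i).

For (ii), all runs except the last are constant, and $j(m)$ is the rank just after the run containing $m$. Hence $\prod_m(j(m)-m)$ is the product of the factorials of the run lengths, and $H^+=\log_2M(a)$. Now (2), (9), and Proposition 3 give the claim. □

For example, take strictly decreasing weights and exchange the two middle ones. The decomposition (2) uses $N-O(\log N)$ binary variables. Theorem 2(i) shows that the minimum is $\Theta(\log N)$.

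## 5. Analysis of Nonparametric VaR Models

### 5.1. Mixtures of CVaR and Historical VaR

Let $\phi(y)=S_K(y)+t\,y_{(K)}$, where $t$ is an integer with $1\le t\le\min(K-1,N-K+1)$. Up to scaling, this is the average of the $K$ largest losses plus $t/K$ times a historical VaR.

The concave minorant $v_k=\min(k,K+t)$ differs from $w$ at $t$ indices. By (4), there is also a valley of radius $t$ at $K-1$. The weights are unimodal, with one ascent. Consequently,
$$\Gamma(a)=t,\qquad \nu(a)=\Bigl\lceil\log_2\binom N{K-1}\Bigr\rceil.$$

Let $K=\lceil N/20\rceil$ with $N$ large. Every formulation then needs $\Omega(N)$ binary variables, whatever the value of $t$. Nevertheless, (P) is polynomially solvable for fixed $t$. It is NP-hard for $t=\lceil\sqrt N\rceil$. For $t=\lceil\log_2N\rceil^2$, it is solvable in quasipolynomial time but, under ETH, not in polynomial time. Thus, under ETH, general weight sequences do not divide into polynomial and NP-hard cases.

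### 5.2. Kernel VaR

Fix $\alpha\in(1/2,1)$ and a bandwidth $h>0$. Let the kernel $\kappa$ be symmetric, positive and strictly decreasing on $[0,\rho)$, and zero beyond $\rho\in(0,\infty]$. The kernel VaR weights are
$$a_k=\int_{(k-1)/N}^{k/N}\frac1h\,\kappa\Bigl(\frac{s-(1-\alpha)}h\Bigr)ds.$$
They are unimodal, and $k$ is an ascent exactly when $k/N<1-\alpha$ and $a_{k+1}>0$. The ascents are therefore consecutive. Their number $m$ satisfies $m/N\to\min(h\rho,1-\alpha)$.

For the Gaussian kernel, the ascents are $1,\dots,m$ with $m=\lceil(1-\alpha)N\rceil-1$. Theorem 2(ii) gives
$$\nu(a)=\Bigl\lceil\log_2\frac{N!}{(N-m)!}\Bigr\rceil=(1-\alpha+o(1))N\log_2N.$$
At $\alpha=0.95$, this equals 27 for $N=100$ and 215 for $N=500$.

A formulation of size $O(N^2)$ comes within $O(m)$ binary variables of this minimum. It uses a standard logarithmic encoding (see Vielma and Nemhauser 2011). Let $\psi$ be the convex function obtained from $\phi$ by raising $a_1,\dots,a_m$ to $a_{m+1}$. Choose distinct vectors $s^1,\dots,s^N\in\{0,1\}^{\lceil\log_2N\rceil}$. For $k\le m$ and $i\le N$, impose
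$$t\ge\psi(y)-\sum_{k=1}^m(a_{m+1}-a_k)t_k,\qquad t_k\le y_i+1-p_{ki},\qquad p_{ki}\ge0,$$
$$\sum_ip_{ki}=1,\qquad\sum_kp_{ki}\le1,\qquad\sum_ip_{ki}s^i=z^k\in\{0,1\}^{\lceil\log_2N\rceil}.$$
The second line forces the rows of $p$ to select $m$ distinct scenarios. The coefficients $a_{m+1}-a_k$ are positive and decreasing. The best selection therefore lists the $m$ largest losses in order, which gives $t\ge\phi(y)$.

Finally, we determine the leading exponent of the running time. The next theorem applies to all the kernels above, with $\mu=\min(h\rho,1-\alpha)$. Irrational weights are understood to be rounded to a weight sequence with the same order pattern.

**Theorem 3.** *Consider a sequence of unimodal weights whose ascents are consecutive and number $m=(\mu+o(1))N$, where $\mu>0$. Assume that the weights are rational and computable in time polynomial in $N$. Then (P) can be solved in time $N^{(\mu+o(1))N}\operatorname{poly}(L)$. Under SETH, it cannot be solved in time $N^{(\mu-\epsilon)N}\operatorname{poly}(L)$ for any $\epsilon\in(0,\mu)$.*

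**Proof.** All runs except the first and the last are singletons. Hence $M(a)\le3^N(m-1)!$, which gives the upper bound.

For the lower bound, put $q=m+1$, and let $a_{l+1}<\cdots<a_{l+q}$ be the increasing weights. Let $P$ range over the doubly stochastic $q\times q$ matrices, and view the entries of $P/q$ as portfolio weights. Let $v=(1,\dots,q)^T$. Give $q$ scenarios the loss vector $Pv$, give $l$ scenarios the loss $q+1$, and give the others the loss $0$. By (1), the objective equals a constant minus
$$\sum_{k=1}^{m}(a_{l+k+1}-a_{l+k})S_k(Pv).$$

All coefficients in this sum are positive, and $S_k(Pv)\le S_k(v)$. Equality holds for all $k$ exactly when $Pv$ is a rearrangement of $v$. By Birkhoff's theorem and the strict convexity of $\|\cdot\|^2$, this happens exactly when $P$ is a permutation matrix. So the objective has an explicit lower bound that is attained exactly at permutation matrices.

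Take a formula in conjunctive normal form with $s=q\lfloor\log_2q\rfloor$ variables. Split an assignment into $q$ words of $\lfloor\log_2q\rfloor$ bits. There are at most $\binom{2q-1}q\le4^q$ possible multisets of words, and we enumerate them. A similar guessing step is used by Cygan et al. (2017).

For a multiset $\omega^1,\dots,\omega^q$, define the $i$th word of the assignment to be $\sum_jP_{ij}\omega^j$. Each clause becomes a linear inequality in $P$. Discard the multisets for which the resulting polytope is empty. The formula is satisfiable if and only if one of the remaining instances attains the lower bound.

Since $s=(\mu+o(1))N\log_2N$, an algorithm of the stated kind would decide satisfiability in time
$$4^qN^{(\mu-\epsilon)N}\operatorname{poly}(s)=2^{(1-\epsilon/\mu+o(1))s}$$
for every fixed clause width. An arbitrary number of variables can be padded to such an $s$ with an increase by a factor $1+o(1)$. This contradicts SETH. □

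At a fixed confidence level, historical VaR and kernel VaR both have valleys of radius $\Theta(N)$, so both have $\Gamma=\Theta(N)$. By (2), historical VaR requires at most $2^N$ linear programs. By Theorem 3, kernel VaR requires time $N^{\Theta(N)}$ under SETH. Both ends of the logarithmic gap in Theorem 1 are therefore attained.

## 6. Conclusion

We have given nearly matching bounds, for every weight vector, on the difficulty of optimizing and of modeling a weighted sum of empirical quantiles. The running time is governed by the number of cumulative weights that must be lowered to obtain concavity. The number of binary variables is governed by a hook length formula. The two can differ sharply, so the need for many binary variables is not evidence that a model is hard. For kernel VaR, we found the exact number of binary variables and, under SETH, the leading exponent of the running time.

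The hardness results concern exact worst-case optimization with general linear side constraints. They do not limit local methods on market data. It remains open to remove the logarithmic factors for all weights, and to decide whether the bounds of Theorem 2 can always be attained by formulations of polynomial size.
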